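\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\fdr}{\textnormal{FDR}}
\newcommand{\nulls}{\mathcal{H}^0}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kbh}{\widehat{k}^{BH}}
\newcommand{\ksd}{\widehat{k}^{SD}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{\bf QuEST: centralized power from local communication,\\ with false discovery rate control under positive dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The QuTE algorithm of Ramdas, Chen, Wainwright and Jordan controls the global false discovery rate (FDR) of $N$ tests spread over a graph at level $\alpha|\nulls|/N$, under independence or positive dependence. In a fixed signal model, however, its power vanishes unless some agent sees a constant fraction of the network. We show that the same is true of every deterministic rule with this exact bound, and that a vanishing additive term removes the obstruction on expanding graphs. Our algorithm, QuEST, uses the same number of rounds and the same dependence assumption, keeps every discovery of QuTE, and has FDR at most $\alpha|\nulls|/N+\eps^2$ on any graph. On an Erd\H{o}s--R\'enyi graph of at least polylogarithmic degree, it attains the power of the centralized Benjamini--Hochberg procedure at level $\alpha-o(1)$ once a typical agent sees polylogarithmically many Bonferroni-significant $p$-values. This can happen when each agent sees only $N^\gamma$ of the $p$-values, with $\gamma$ small. The condition is sharp up to logarithmic factors for any fixed number of rounds: below it, every deterministic rule that controls FDR under positive dependence has vanishing power whenever Bonferroni does. We also prove that no comparable gain is possible on grids.
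\end{abstract}

\section{Introduction}

Control of the false discovery rate (FDR) goes back to Benjamini and Hochberg~\cite{BH}, whose procedure (BH) was shown by Benjamini and Yekutieli~\cite{BY} to remain valid under a form of positive dependence called PRDS. Early adaptations to sensor networks relied on network-wide broadcasts~\cite{ES,RV}. Ramdas, Chen, Wainwright and Jordan~\cite{QuTE} posed the fully decentralized problem, in which agents on a graph talk to their neighbors for a few rounds and then decide on their own hypotheses. Their main theorem says that the Query-Test-Exchange (QuTE) algorithm satisfies
\begin{equation}\label{eq:exact}
\fdr\le \alpha|\nulls|/N
\end{equation}
on every graph under PRDS. Here $\nulls$ is the set of true nulls among the $N$ hypotheses.

Later work has mostly reduced the number of bits. Quantization~\cite{Xiang,QuTE} and the sample-and-forward method of Pournaderi and Xiang~\cite{SF} retain~\eqref{eq:exact} with shorter messages. Proportion matching and greedy aggregation~\cite{PX} reach or exceed the power of BH, and Pournaderi~\cite{Pou} recently gave finite-sample versions of greedy aggregation for independent nulls. These more powerful methods use a fusion center that hears from every node. Goeman's uniform improvement of BH under PRDS~\cite{Goe} is also centralized. As far as we know, no earlier method with finite-sample validity under PRDS approaches the power of BH for weak signals when each decision uses a vanishing fraction of the data.

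The difficulty is easy to describe. A QuTE agent that sees $D$ of the $p$-values treats all the others as equal to one, so its threshold never exceeds $\alpha D/N$. It could do much better by treating its neighborhood as a representative sample. But dependence can make a neighborhood unrepresentative. Moreover, the agent's FDR calculation is only valid if distant agents really make the discoveries that it is counting on.

This paper overcomes both problems on expanding graphs. On such a graph, no configuration of small $p$-values can mislead more than a few agents. We let an agent extrapolate only after it has seen enough Bonferroni discoveries to absorb the errors of those few. A slowly increasing safety margin then ensures that if many agents move to some threshold, nearly all agents move to the threshold just below it. Both arguments are deterministic, so the dependence assumption is needed only where it is needed for BH. Our results are as follows.
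\begin{itemize}
\item The resulting algorithm, QuEST, contains QuTE and satisfies~\eqref{eq:exact} up to an additive $\eps^2$ (Theorem~\ref{thm:fdr}). Given enough Bonferroni discoveries, it recovers nearly all discoveries of a centralized step-down procedure (Theorem~\ref{thm:recover}).
\item On random graphs, it matches the power of BH (Theorem~\ref{thm:upper}) with neighborhoods that are as small as any PRDS-valid rule allows, up to logarithmic factors for a fixed number of rounds (Theorem~\ref{thm:lower}).
\item The gain requires both the additive term (Proposition~\ref{prop:exact}) and a condition on the graph (Theorem~\ref{thm:grid}).
\end{itemize}
For example, suppose that a fixed fraction of the $p$-values are non-null with distribution function $\sqrt t$. On a random graph, single-step QuTE needs degree of order $N$ to have nonvanishing power. With the same two rounds, QuEST matches BH at degree $O(N^{1/4}\log^2N)$, and the exponent $1/4$ cannot be improved.

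Several ingredients are borrowed. Self-consistency and the super-uniformity lemma come from~\cite{BR,pf}, and communicating counts at a grid of thresholds comes from~\cite{SF}. Our counts are estimated by gossip averaging~\cite{KDG} and by the median-of-averages sampler (see~\cite{Gol}). Giving up on a few nodes of an expander is the idea behind almost-everywhere agreement~\cite{DPPU}, and the increasing margins resemble graded broadcast~\cite{FM}.

Section~\ref{sec:back} fixes the setting. Section~\ref{sec:algo} gives the algorithm and its finite-sample guarantees. Section~\ref{sec:power} treats random graphs and grids, and Section~\ref{sec:ext} discusses extensions and limitations. The proofs are in the appendices.

\section{Background and problem setup}\label{sec:back}

Hypotheses indexed by $[N]=\{1,\dots,N\}$, with $N\ge3$, are assigned to the nodes of an undirected graph $G$. A node may hold several of them. Hypothesis $i$ has a $p$-value $P_i$, and $\Pr\{P_i\le u\}\le u$ for all $u\in[0,1]$ when $i\in\nulls$. Throughout, $\alpha\in(0,1)$, and ``with high probability'' means with probability tending to one as $N\to\infty$.

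\subsection{False discovery rate and power}

A rejection set $\R\subseteq[N]$ has $\fdr=\E\big[|\R\cap\nulls|/\max(|\R|,1)\big]$. We use the dependence assumption of~\cite{QuTE}, which includes independence.

\begin{definition}[PRDS]
The vector $P$ is PRDS if $t\mapsto\Pr\{P\in\mathcal D\mid P_i\le t\}$ is nondecreasing for every $i\in\nulls$ and every coordinatewise nondecreasing set $\mathcal D\subseteq[0,1]^N$.
\end{definition}

The super-uniformity lemma (\cite[Lemma 1(b)]{pf}; see also~\cite{BR}) states that if $P$ is PRDS, $i\in\nulls$, and $\tau:[0,1]^N\to[0,\infty)$ is coordinatewise nonincreasing, then
\begin{equation}\label{eq:su}
\E\left[\frac{\one\{P_i\le \tau(P)\}}{\tau(P)}\right]\le1,\qquad\text{where }0/0=0.
\end{equation}

We require validity under every PRDS law, but we measure power in the \emph{two-group model}. There, independently across hypotheses, each is non-null with probability $\pi>0$. Null $p$-values are uniform. Non-null $p$-values have a distribution function $F_1$ with a nonincreasing density. Both $\pi$ and $F_1$ may depend on $N$. Write
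\[
F(t)=(1-\pi)t+\pi F_1(t),\qquad \varphi=F(1/N).
\]
The function $F$ is concave, so $\varphi\ge1/N$, and a $p$-value falls below the Bonferroni threshold $\alpha/N$ with probability between $\alpha\varphi$ and $\varphi$. The \emph{power} of a rule is its expected number of true discoveries divided by $\pi N$.

\subsection{Centralized algorithms}

Let $P_{(1)}\le\dots\le P_{(N)}$ be the sorted $p$-values, and set
\begin{align*}
\kbh(\alpha)&=\max\{k:P_{(k)}\le\alpha k/N\},\\
\ksd(\alpha)&=\max\{k:P_{(j)}\le\alpha j/N\text{ for all }j\le k\},
\end{align*}
with $\max\emptyset=0$. The BH procedure rejects the $\kbh(\alpha)$ smallest $p$-values, and its step-down version rejects the $\ksd(\alpha)$ smallest. A rule is \emph{self-consistent} if $P_i\le\alpha|\R|/N$ for every $i\in\R$. Such a rule rejects a subset of what BH rejects. A rule is \emph{monotone} if lowering $p$-values never removes a rejection. By~\eqref{eq:su}, monotone self-consistent rules satisfy~\eqref{eq:exact} under PRDS.

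\subsection{Communication protocol}

The \emph{view} $B(i)$ is the set of hypotheses held within distance $r$ of the node that holds $i$. Note that $j\in B(i)$ if and only if $i\in B(j)$. Let $D=\max_i|B(i)|$.

An \emph{$r$-round rule} is a deterministic measurable map $P\mapsto\R(P)$ whose decision on $i$ depends only on $(P_j)_{j\in B(i)}$. It may be designed with knowledge of the graph, and its messages may have any length. QuTE with $c$ query rounds and $c$ exchange rounds is a $2c$-round rule. It is monotone and self-consistent, because it takes a union of BH rejection sets computed with unseen $p$-values replaced by one.

\section{The QuEST algorithm}\label{sec:algo}

Fix an accuracy $\eps\in(0,1/4]$, and put
\[
L=\lfloor\eps^{-1}\log N\rfloor+2,\qquad \delta=\frac{\eps}{3L},\qquad \zeta=\frac{\eps^2}{5}.
\]
The graph enters only through its ability to estimate the size of a set locally.

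\begin{definition}[Counter]\label{def:counter}
An $r$-round counter with resolution $K\ge1/\eps$ is a family of functions $x_i:2^{[N]}\to[0,\infty)$, $i\in[N]$, such that $x_i(T)$ is nondecreasing in $T$, depends only on $T\cap B(i)$, and
\begin{equation}\label{eq:counter}
\#\big\{i:\ \big|x_i(T)-|T|\big|>\delta\max(|T|,K)\big\}\le\zeta|T|\qquad\text{for every }T\subseteq[N].
\end{equation}
\end{definition}

This definition does not involve the data. Every graph has the trivial counter $x_i\equiv0$, with resolution $N/\delta$, and Section~\ref{sec:top} gives much better ones. Given a counter, define
\[
k_0=1,\qquad k_\ell=Ke^{\eps(\ell-1)}\quad(1\le\ell\le L),
\]
and for $0\le\ell\le L$ let
\[
S_\ell=\{j:P_j\le\alpha k_\ell/N\},\qquad m_\ell=e^{\eps(1+\ell/L)}.
\]
Thus $S_0$ is the set of Bonferroni discoveries, and the margin $m_\ell$ rises slowly from $e^\eps$ to $e^{2\eps}$. Finally, fix a monotone self-consistent $r$-round \emph{base rule}. The default is QuTE with $c=\lfloor r/2\rfloor$. The Query-Estimate-Step-Test (QuEST) algorithm runs alongside the base rule, as follows.
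\begin{itemize}
\item \textbf{Query}: For $r$ rounds, agents collect what the counter requires about the sets $S_0,\dots,S_{L-1}$.
\item \textbf{Estimate}: The agent holding $i$ computes $x_i(S_0),\dots,x_i(S_{L-1})$.
\item \textbf{Step}: It finds the largest $\ell\in\{0,\dots,L\}$, denoted $\ell_i$, for which
\begin{equation}\label{eq:step}
x_i(S_h)\ge m_\ell\,k_{h+1}\qquad\text{for all }0\le h<\ell.
\end{equation}
\item \textbf{Test}: It rejects $i$ if $P_i\le\alpha k_{\ell_i}/N$, or if the base rule rejects $i$.
\end{itemize}
This is an $r$-round rule, and it needs no knowledge of $\pi$ or $F_1$. In~\eqref{eq:step}, moving up one level requires passing all earlier checks again with a slightly larger margin.

\begin{theorem}\label{thm:fdr}
On any graph and with any counter, QuEST makes every discovery of its base rule. If the $p$-values are independent or PRDS, then
\[
\fdr\le\alpha\frac{|\nulls|}{N}+\eps^2.
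\]
\end{theorem}

In particular, running QuEST and its base rule at level $\alpha-\eps^2$ gives $\fdr\le\alpha$ in finite samples. The next result describes what is gained. It holds for every vector of $p$-values, wherever the small ones lie in the graph.

\begin{theorem}\label{thm:recover}
Suppose that $|S_0|\ge2K$. Then QuEST rejects all but at most $\eps\,\kbh(\alpha)$ of the hypotheses rejected by the centralized step-down procedure at level $e^{-5\eps}\alpha$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}.

\subsection{Dependence on graph topology}\label{sec:top}

The resolution $K$ determines how many Bonferroni discoveries suffice for centralized performance. On any graph it can be bounded by an eigenvalue computation.

\begin{proposition}\label{prop:spectral}
Let $W$ be a nonnegative $N\times N$ matrix with $W_{ij}=0$ for $j\notin B(i)$, and let $\lambda=\|W-\one\one^\top/N\|_{\rm op}$. Then $x_i(T)=N\sum_{j\in T}W_{ij}$ is a counter with resolution
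\[
K=\max\Big\{\frac1\eps,\ \frac{\lambda N}{\delta\sqrt\zeta}\Big\}=O\big(\eps^{-1}+\eps^{-3}\lambda N\log N\big).
\]
\end{proposition}

On a regular graph with one hypothesis per node, one may take $W$ to be the $r$-th power of the random walk matrix. For expanders, including those of bounded degree, $\lambda$ then decays exponentially in $r$. On a random graph of degree $d$, this gives $K$ of about $Nd^{-r/2}$. Taking a median in the last round doubles the exponent.

\begin{proposition}\label{prop:random}
There is an absolute constant $C\ge1$ with the following property. Let $\Lambda=C\eps^{-6}\log^3N$, $\Lambda\le d\le N$ and $r\ge1$, where $\eps,d,r$ may depend on $N$. With high probability, the Erd\H{o}s--R\'enyi graph $G(N,d/N)$ with one hypothesis per node has an $r$-round counter with resolution
\[
K=\Lambda\max\{1,\ N(C/d)^r\}.
\]
\end{proposition}

See Appendix~\ref{app:counter} for both proofs.

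\subsection{The role of the additive term}

One might hope to improve QuTE while keeping~\eqref{eq:exact} exactly. There is a best way of doing so, but it cannot extrapolate.

\begin{proposition}\label{prop:exact}
On any graph, among the $r$-round rules that satisfy~\eqref{eq:exact} for all independent $p$-values, there is one, $\R^*$, that contains all the others. It is monotone and self-consistent. Its power in the two-group model is at most
\[
F_1\big(\min\{1,\ C_\alpha(1+\pi D)/N\}\big),
\]
where $C_\alpha$ depends only on $\alpha$.
\end{proposition}

The proof is in Appendix~\ref{app:exact}. The bound applies to QuTE and to its quantized and sampled versions. For fixed $F_1$, it tends to zero whenever $D=o(N)$. We make no claim that $\R^*$ is efficiently computable, but it is an allowed base rule. With that choice, QuEST contains \emph{every} $r$-round rule with the guarantee of~\cite{QuTE}.

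\section{Power and its limits}\label{sec:power}

We now consider the two families of graphs used in the simulations of~\cite{QuTE}. Call a rule \emph{PRDS-valid} if $\fdr\le\alpha$ for every set of nulls and every PRDS law.

\subsection{Erd\H{o}s--R\'enyi random graphs}

Let $G\sim G(N,d/N)$ be independent of the data, with one hypothesis per node and $\log^4N\le d\le N$. Power and FDR are computed conditionally on $G$.

\begin{theorem}\label{thm:upper}
Let $\eps=(\log N)^{-1/7}$ and $\alpha_N\to\alpha$, and suppose that
\begin{equation}\label{eq:above}
\min\{(d/C)^r,N\}\cdot\varphi\ge\log^4N.
\end{equation}
With high probability, $G$ has the counter of Proposition~\ref{prop:random}. With this counter, the power of QuEST at level $\alpha_N$ is at least the power of centralized BH at level $e^{-6\eps}\alpha_N$, minus $o(1)$.
\end{theorem}

The choice $\alpha_N=\alpha-\eps^2$ makes the rule PRDS-valid. The converse holds on every graph and for arbitrary rules, including rules that are not monotone and rules that know $\pi$ and $F_1$.

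\begin{theorem}\label{thm:lower}
Consider any sequence of graphs and two-group models with
\[
D\varphi\log N\to0\qquad\text{and}\qquad F_1(1/N)\to0.
\]
Then every sequence of PRDS-valid $r$-round rules has power tending to zero.
\end{theorem}

The second condition says exactly that Bonferroni has vanishing power, so it cannot be dropped. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

On the random graph, $D\le(2d)^r$ with high probability. For fixed $r$ and $d^r\le N$, the two theorems therefore place the transition at $d^r\approx1/\varphi$, up to logarithmic factors. The table evaluates this in three standard models. In the Gaussian rows, the $p$-values are one-sided and the non-null statistics are $\mathcal N(\mu,1)$. The middle column follows from Proposition~\ref{prop:exact}.

\begin{center}\small
\begin{tabular}{lll}
\hline
Model & $d^r$ needed under~\eqref{eq:exact} & Optimal $d^r$, attained by QuEST\\
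\hline
$\pi$ fixed, $F_1(t)=t^\gamma$ & order $N$ & $N^{\gamma+o(1)}$\\
$\pi=N^{-\beta}$, $\mu=\sqrt{2s\log N}$ & at least $N^{\beta+1-s-o(1)}$ & $N^{\beta+(1-\sqrt s)^2+o(1)}$\\
$\pi$ and $\mu>0$ fixed & order $N$ & $Ne^{-(1+o(1))\mu\sqrt{2\log N}}$\\
\hline
\end{tabular}
\end{center}

Here $0<\gamma<1$ and $0<\beta<s<1$. For $\beta=0.1$ and $s=0.49$, the exponent falls from $0.61$ to $0.19$. QuTE itself is further restricted, because its tests use only the $p$-values within distance $r/2$. In the first model with $d=N^{o(1)}$, it needs at least $(2-o(1))\log_dN$ rounds for nonvanishing power. QuEST needs $(\gamma+o(1))\log_dN$ rounds, and this is optimal.

\subsection{Grid graphs}

Large views alone are not enough. On a grid, the views may contain any number of Bonferroni discoveries and still be of no use.

\begin{theorem}\label{thm:grid}
Let $G$ be the $n\times n$ grid with one hypothesis per node, and let $\pi$ and $F_1$ be fixed. If $r=o(n)$, then every sequence of PRDS-valid $r$-round rules has power tending to zero.
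\end{theorem}

The proof is in Appendix~\ref{app:lower}. QuTE reproduces BH on this grid in $O(n)$ rounds, so its number of rounds is of optimal order there.

\section{Some extensions}\label{sec:ext}

\paragraph{Short messages.} Both counters of Section~\ref{sec:top} can be run, for the random walk choices described, by sending $L=O(\eps^{-1}\log N)$ numbers per edge per round. Theorems~\ref{thm:recover} and~\ref{thm:upper} do not use the base rule. With Bonferroni as the base rule, no other messages are needed.

\paragraph{Arbitrarily dependent e-values.} Suppose that $P_i=\min(1,1/E_i)$, where $E_i\ge0$ and $\E[E_i]\le1$ for nulls. Lemma~\ref{lem:few} below is deterministic. As in Wang and Ramdas~\cite{WR}, $P_i\le\alpha|\R|/N$ implies $1/|\R|\le\alpha E_i/N$ for $i\in\R$. Hence the bound of Theorem~\ref{thm:fdr} holds with no dependence assumption.

\paragraph{Limitations.} The constants and logarithmic factors are not optimized, and we do not claim a practical gain on small networks. Unlike QuTE, QuEST is not automatically robust to dropped packets, since its proof needs~\eqref{eq:counter} in both directions. The counter of Proposition~\ref{prop:random} is a random construction, for which we give no efficient certificate. If it is drawn independently of the data and used unchecked, its $o(1)$ failure probability must be added to the FDR bound, averaged over the graph and the draw.

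\appendix

\section{Proofs of Theorems~\ref{thm:fdr} and~\ref{thm:recover}}\label{app:main}

Let $\R$ be the output of QuEST, and let $A_\ell$ be the set of $i$ that satisfy~\eqref{eq:step}. Since $m_\ell$ increases, we have $[N]=A_0\supseteq A_1\supseteq\dots\supseteq A_L$ and $A_\ell=\{i:\ell_i\ge\ell\}$. In particular, $A_\ell\cap S_\ell\subseteq\R$ for every $\ell$. The parameters satisfy
\begin{equation}\label{eq:params}
k_L>N,\qquad e^\eps\le m_\ell\le e^{2\eps},\qquad \frac{m_\ell}{1-\delta}\le2,\qquad \frac{m_\ell}{m_{\ell-1}}=e^{3\delta}\ge\frac{1+\delta}{1-\delta}.
\end{equation}
For every real $u\ge K$ and every set $T$, the counter has two properties.
\begin{itemize}
\item[(C1)] If $|T|<u$, then at most $\zeta|T|$ indices have $x_i(T)\ge(1+\delta)u$.
\item[(C2)] If $|T|\ge u$, then at most $2\zeta u$ indices have $x_i(T)<(1-\delta)u$.
\end{itemize}
The first is immediate from~\eqref{eq:counter}. For the second, apply~\eqref{eq:counter} to a subset of $T$ of size $\lceil u\rceil\le2u$, and use the monotonicity of $x_i$.

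\begin{lemma}\label{lem:agree}
Let $0\le\ell\le L$. If $|S_h|\ge m_\ell k_{h+1}/(1-\delta)$ for all $h<\ell$, then $N-|A_\ell|\le\eps k_\ell$.
\end{lemma}

\noindent\emph{Proof.} The case $\ell=0$ is trivial. Otherwise, apply (C2) to each $S_h$ with $u=m_\ell k_{h+1}/(1-\delta)\le2k_{h+1}$. Using $1-e^{-\eps}\ge7\eps/8$, we obtain
\[
N-|A_\ell|\le4\zeta\sum_{h<\ell}k_{h+1}\le\frac{4\zeta k_\ell}{1-e^{-\eps}}\le\frac{32}{35}\,\eps k_\ell.\qquad\square
\]

\begin{lemma}\label{lem:few}
For every vector of $p$-values, at most $\eps^2|\R|$ indices $i\in\R$ have $P_i>\alpha|\R|/N$.
\end{lemma}

\noindent\emph{Proof.} We may assume that $R:=|\R|\ge1$. Choose $\ell\in\{1,\dots,L\}$ with $k_{\ell-1}\le R<k_\ell$. A discovery of the base rule has $P_i\le\alpha R/N$ by self-consistency. Any other discovery outside $A_\ell$ has $P_i\le\alpha k_{\ell-1}/N\le\alpha R/N$. It therefore suffices to prove that $|A_\ell|\le\eps^2R$.

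For $h<\ell$, put $u_h=m_\ell k_{h+1}/(1+\delta)$. By~\eqref{eq:params},
\[
u_h\ge m_{\ell-1}k_{h+1}/(1-\delta)\ge e^\eps k_{h+1}\ge K.
\]
Suppose that $|S_h|\ge u_h$ for all $h<\ell$. Then Lemma~\ref{lem:agree} applies at level $\ell-1$, and
\[
R\ge|A_{\ell-1}\cap S_{\ell-1}|\ge u_{\ell-1}-\eps k_{\ell-1}\ge(e^\eps-\eps)k_\ell\ge k_\ell.
\]
This contradicts the choice of $\ell$.

Hence $|S_h|<u_h$ for some $h<\ell$. Every $i\in A_\ell$ has $x_i(S_h)\ge(1+\delta)u_h$, so (C1) gives $|A_\ell|\le\zeta|S_h|$. If $h=0$, then $|S_h|\le R$, because $S_0\subseteq\R$. If $h\ge1$, then
\[
|S_h|<e^{2\eps}k_{h+1}=e^{3\eps}k_h\le e^{3\eps}R.
\]
In both cases $|A_\ell|\le e^{3/4}\zeta R\le\eps^2R$. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:fdr}.} The first claim holds by construction. Lowering $p$-values enlarges each $S_\ell$, and hence each $A_\ell$. The base rule is monotone as well. Thus $\tau(P)=\alpha|\R(P)|/N$ is nonincreasing. By Lemma~\ref{lem:few} and~\eqref{eq:su},
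\[
\fdr\le\eps^2+\frac\alpha N\sum_{i\in\nulls}\E\left[\frac{\one\{P_i\le\tau(P)\}}{\tau(P)}\right]\le\eps^2+\alpha\frac{|\nulls|}N.\qquad\square
\]

\paragraph{Proof of Theorem~\ref{thm:recover}.} Let $k=\ksd(e^{-5\eps}\alpha)$, and let $\ell$ be the smallest level with $k_\ell\ge e^{-5\eps}k$. All step-down discoveries lie in $S_\ell$, so QuEST misses at most $N-|A_\ell|$ of them. If $\ell=0$, it misses none.

For $\ell\ge1$, we check the hypothesis of Lemma~\ref{lem:agree}. For $h=0$, it follows from $|S_0|\ge2K$ and~\eqref{eq:params}. For $1\le h<\ell$, the integer $j=\lfloor e^{5\eps}k_h\rfloor$ satisfies $1\le j<k$. Therefore $P_{(j)}\le e^{-5\eps}\alpha j/N\le\alpha k_h/N$. Since $k_h\ge1/\eps$,
\[
|S_h|\ge j\ge(e^{5\eps}-\eps)k_h\ge e^{4\eps}k_h\ge m_\ell k_{h+1}/(1-\delta).
\]
Thus at most $\eps k_\ell$ discoveries are missed. If $\ell=1$, then $k_\ell=K\le|S_0|\le\kbh(\alpha)$. If $\ell\ge2$, then $k_\ell=e^\eps k_{\ell-1}<k\le\kbh(\alpha)$. \hfill$\square$

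\section{Proofs of Propositions~\ref{prop:spectral} and~\ref{prop:random}}\label{app:counter}

\paragraph{Proof of Proposition~\ref{prop:spectral}.} Monotonicity and locality are clear. Moreover,
\[
\sum_i(x_i(T)-|T|)^2=N^2\|(W-\one\one^\top/N)\one_T\|^2\le\lambda^2N^2|T|.
\]
Hence at most $\lambda^2N^2|T|/(\delta K)^2\le\zeta|T|$ indices have an error larger than $\delta K$. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:random}.} Let $b$ be the smallest odd integer that is at least $(1+3/\zeta)\log_2N$, and put $q=d/(4bN)$. Draw $G_1\sim G(N,d/(2N))$. Independently, for each $i\in[N]$ and $g\in[b]$, draw a set $U_{i,g}$ that includes each node independently with probability $q$. Form a graph from the edges of $G_1$ and all pairs $\{i,v\}$ with $v\ne i$ and $v\in U_{i,g}$ for some $g$. Its edges are independent, each with probability at most $d/(2N)+2bq=d/N$. We may therefore couple it to be a subgraph of $G$.

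Let $A$ and $\Delta$ be the adjacency and degree matrices of $G_1$. With high probability, $G_1$ is connected and its degrees are within a factor of two of each other. We also use~\cite[Theorem 1.1]{HKP}: for $p\ge(\log N)/N$, with high probability, all nontrivial eigenvalues of the normalized adjacency matrix of the giant component of $G(N,p)$ are $O((Np)^{-1/2})$ in absolute value. So we may fix a $G_1$ with these properties, for which the nontrivial eigenvalues of $\tilde A=\Delta^{-1/2}A\Delta^{-1/2}$ have squares at most $C_0/d$. Here $C_0\ge1$ is an absolute constant.

Define
\[
y(T)=(A\Delta^{-1})^{r-1}\one_T,\qquad
Z_{i,g}(T)=\frac1q\sum_{v\in U_{i,g}}y_v(T),\qquad
x_i(T)=\operatorname*{median}_{g\in[b]}Z_{i,g}(T).
\]
Then $x_i$ is nondecreasing in $T$ and is computable in $r$ rounds. The matrix $A\Delta^{-1}$ is column-stochastic, so $\sum_vy_v(T)=|T|$. Let $w$ be the unit vector proportional to $\Delta^{1/2}\one$. Then
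\[
y(T)=|T|\frac{\Delta\one}{\one^\top\Delta\one}+\Delta^{1/2}(\tilde A^{r-1}-ww^\top)\Delta^{-1/2}\one_T.
\]
The two terms have squared norms at most $2|T|^2/N$ and $2(C_0/d)^{r-1}|T|$. Hence $Z_{i,g}(T)$ has mean $|T|$ and variance at most
\[
\frac{\|y(T)\|^2}{q}\le\frac{16b}{d}|T|^2+16bN(C_0/d)^r|T|.
\]
Since $b/\delta^2=O(\eps^{-6}\log^3N)$, we can choose $C\ge C_0$ so that $\Lambda\ge512b/\delta^2$. The variance is then at most $\delta^2\max(|T|,K)^2/16$.

Fix a nonempty $T$. By Chebyshev's inequality, each $Z_{i,g}(T)$ has an error larger than $\delta\max(|T|,K)$ with probability at most $1/16$. The median has such an error with probability at most $2^b16^{-b/2}=2^{-b}$, independently across $i$. Thus~\eqref{eq:counter} fails for $T$ with probability at most
\[
(N2^{-b})^{\lceil\zeta|T|\rceil}\le N^{-3|T|}.
\]
The sum over all nonempty $T$ is at most $\sum_{t\ge1}N^{-2t}\le2N^{-2}$. For $T=\emptyset$, every estimate is exact. \hfill$\square$

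\section{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

We first record a standard bound on the number of BH discoveries.

\begin{lemma}\label{lem:count}
If all but $N_1$ of the $p$-values are independent and super-uniform, then $\E[\kbh(\alpha)]\le C'_\alpha(1+N_1)$, where $C'_\alpha$ depends only on $\alpha$.
\end{lemma}

\noindent\emph{Proof.} If $\kbh(\alpha)=k>2N_1/(1-\alpha)$, then at least $(1+\alpha)k/2$ of the super-uniform $p$-values are at most $\alpha k/N$. The expected number of these is at most $\alpha k$. By Chernoff's bound, the event has probability at most $e^{-c_\alpha k}$ for some $c_\alpha>0$. Hence $\E[\kbh(\alpha)]\le2N_1/(1-\alpha)+\sum_{k\ge1}ke^{-c_\alpha k}$. \hfill$\square$

\medskip
Suppose that $\R$ satisfies~\eqref{eq:exact} under independence, and let $i\in\R(p)$. Make $i$ the only null. Let $P_i$ equal $p_i$ with probability $p_i$, and $1$ otherwise, and let $P_j=p_j$ for $j\ne i$. Then $p_i/|\R(p)|\le\fdr\le\alpha/N$. So $\R$ is self-consistent.

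Let $\R^*$ be the pointwise union of all self-consistent maps, measurable or not, whose decision on each $i$ depends only on the coordinates in $B(i)$. This union has both properties itself. So does the map $p\mapsto\bigcup_{p'\ge p}\R^*(p')$, which is therefore contained in $\R^*$. Hence $\R^*$ is monotone.

Next, let $\sigma_1,\dots,\sigma_N$ be maps of $[0,1]$ to itself that preserve the rank $\lceil Nu/\alpha\rceil$ of every $u$. The map $p\mapsto\R^*(\sigma_1(p_1),\dots,\sigma_N(p_N))$ again has both properties, so it is contained in $\R^*$. It follows that $\R^*$ depends only on the ranks, and is measurable. By~\eqref{eq:su}, it satisfies~\eqref{eq:exact}.

For the power bound, replacing all $p$-values outside $B(i)$ by one does not change the decision on $i$. By self-consistency, $i\in\R^*(P)$ then implies $P_i\le\alpha k^{(i)}/N$. Here $k^{(i)}$ is the BH count after this replacement and after setting $P_i=0$. The count $k^{(i)}$ is independent of $P_i$ and of the label of $i$. Lemma~\ref{lem:count}, applied conditionally on the labels, gives $\E[k^{(i)}]\le C'_\alpha(2+\pi D)$. Jensen's inequality for the concave function $t\mapsto F_1(\min\{1,t\})$ completes the proof. \hfill$\square$

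\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Here $\Lambda=o(\log^4N)$, so Proposition~\ref{prop:random} applies for large $N$. By~\eqref{eq:above}, we have $N\varphi\ge\log^4N$ and $K\le\Lambda N\varphi/\log^4N=o(N\varphi)$. The count $|S_0|$ is binomial with mean at least $\alpha_NN\varphi$. Hence $|S_0|\ge2K$ with high probability.

Put $\alpha'=e^{-5\eps}\alpha_N$, $\alpha''=e^{-6\eps}\alpha_N$ and $s(t)=\#\{j:P_j\le t\}$. For $t\ge\alpha''/N$, concavity gives $NF(t)\ge\alpha''\log^4N$. By Chernoff's bound and a union bound, with high probability,
\[
e^{-\eps/2}\le\frac{s(t)}{NF(t)}\le e^{\eps/2}\qquad\text{for all }t\in\{\alpha'j/N,\ \alpha''j/N:\ j\in[N]\}.
\]
On this event, let $k=\kbh(\alpha'')$ and suppose that $k\ge1$. Then $NF(\alpha''k/N)\ge e^{-\eps/2}k$. For $1\le j\le e^{-\eps}k$, concavity gives
\[
s(\alpha'j/N)\ge e^{-\eps/2}\cdot\frac{e^\eps j}{k}\cdot NF(\alpha''k/N)\ge j.
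\]
For $e^{-\eps}k<j\le k$, we have $s(\alpha'j/N)\ge s(\alpha''k/N)\ge k\ge j$. Therefore $\ksd(\alpha')\ge k$.

By Theorem~\ref{thm:recover}, outside an event $\mathcal B$ of probability $o(1)$, QuEST misses at most $\eps\kbh(\alpha_N)$ of the discoveries of BH at level $\alpha''$. Let $N_1$ be the number of non-nulls. The loss in power is at most
\[
\frac{\eps\,\E[\kbh(\alpha_N)]+\E[N_1\one_{\mathcal B}]}{\pi N}.
\]
We have $\pi N\ge N\varphi-1\to\infty$. The first term is thus $O(\eps)$, by Lemma~\ref{lem:count} at the fixed level $(1+\alpha)/2$. The second is $o(1)$ by the Cauchy--Schwarz inequality. \hfill$\square$

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:grid}}\label{app:lower}

Both proofs construct PRDS laws with exactly uniform nulls, under which a few regions of the graph look like the two-group model. We need two lemmas.

\begin{lemma}\label{lem:prds}
Let $\xi$ be a finite vector of independent uniform variables. Suppose that each $P_j$ is of one of two types:
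\begin{itemize}
\item[(i)] $P_j$ is a coordinate of $\xi$;
\item[(ii)] there is an event $\mathcal E_j$, whose indicator is a nonincreasing function of $\xi$, such that given $\xi$, $P_j$ has a fixed nonincreasing density $g_j$ on $\mathcal E_j$ and a fixed nondecreasing density $\bar g_j$ off $\mathcal E_j$.
\end{itemize}
If the $p$-values of type (ii) are independent given $\xi$, then the PRDS condition holds at every coordinate.
\end{lemma}

If $c_j=\Pr(\mathcal E_j)<1$ and $c_jg_j\le1$, then $\bar g_j=(1-c_jg_j)/(1-c_j)$ is a nondecreasing density that makes $P_j$ uniform. We call it the \emph{complementary density}.

\medskip
\noindent\emph{Proof.} The quantile function of $g_j$ lies below the identity, and that of $\bar g_j$ lies above it. Using quantile transforms, we can therefore write $P$ as a nondecreasing function of $\xi$ and further independent uniforms. Fix a nondecreasing set $\mathcal D$. It suffices to show that $\Pr\{P\in\mathcal D\mid P_j=u\}$ is nondecreasing in $u$, since we can then average over $u\le t$. For type (i), this is immediate.

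For type (ii), we may assume that $0<c_j<1$, since otherwise $P_j$ is independent of the other coordinates $P_{-j}$. Let $\psi_1(u)$ and $\psi_0(u)$ be the probabilities that $(u,P_{-j})\in\mathcal D$, given $\mathcal E_j$ and given its complement respectively. Both are nondecreasing in $u$. Harris's inequality, that nondecreasing functions of independent variables are nonnegatively correlated, gives $\psi_1\le\psi_0$. Given the indicator of $\mathcal E_j$, the variable $P_j$ is independent of $P_{-j}$. Hence
\[
\Pr\{P\in\mathcal D\mid P_j=u\}=w(u)\psi_1(u)+(1-w(u))\psi_0(u),\qquad w=\frac{c_jg_j}{c_jg_j+(1-c_j)\bar g_j}.
\]
Since $w$ is nonincreasing, this expression is nondecreasing. \hfill$\square$

\medskip
The second lemma is a case of the variance drop inequality~\cite{MB}.

\begin{lemma}\label{lem:var}
Let $Y_1,\dots,Y_N$ be independent, and let $Z_i\in\{0,1\}$ be a function of $(Y_j)_{j\in B(i)}$. Then $\operatorname{Var}(\sum_iZ_i)\le DN$.
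\end{lemma}

\noindent\emph{Proof.} Take the orthogonal Hoeffding decomposition $Z_i-\E Z_i=\sum_{\emptyset\ne J\subseteq B(i)}Z_{i,J}$. A nonempty $J$ lies in at most $D$ views. By the Cauchy--Schwarz inequality,
\[
\operatorname{Var}\Big(\sum_iZ_i\Big)=\sum_{J\neq\emptyset}\E\Big(\sum_{i:J\subseteq B(i)}Z_{i,J}\Big)^2\le D\sum_i\operatorname{Var}(Z_i)\le DN.\qquad\square
\]

\subsection*{Proof of Theorem~\ref{thm:lower}}

\paragraph{Reduction to uniform alternatives.} A law with a nonincreasing density is a mixture of uniform laws on intervals $[0,t]$. Let $\nu$ be the mixing measure of $F_1$ on $(0,1]$, and note that $\nu((0,t])\le F_1(t)$.

Given $t$, let $X_j\sim F$ and $U_j\sim\mathrm{Unif}[0,t]$, $j\in[N]$, all be independent. Let $Z_i$ indicate that the rule rejects $i$ when its own $p$-value is $U_i$ and every other $p$-value is $X_j$. The power equals $\int\omega\,d\nu$, where $\omega(t)=N^{-1}\sum_i\E Z_i$.

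Fix $\kappa>0$. The set $\{t:F_1(t)<\kappa\}$ has $\nu$-measure at most $\kappa$. It therefore suffices to show that $\omega(t)\to0$ along every sequence $t=t_N$ with $F_1(t)\ge\kappa$. Suppose instead that $\omega(t)\ge2\eta>0$ along a subsequence. Since $D/N\le D\varphi\to0$, Lemma~\ref{lem:var} gives
\begin{equation}\label{eq:many}
\sum_iZ_i\ge\eta N\qquad\text{with high probability.}
\end{equation}
By concavity, $\kappa\le F_1(t)\le\max(1,Nt)F_1(1/N)$, so $Nt\to\infty$. By concavity again, for large $N$,
\begin{equation}\label{eq:pi}
\pi\kappa\le F(t)\le Nt\varphi.
\end{equation}

\paragraph{A law under which every hypothesis is null.} Fix $\theta\ge1$, and put
\[
q=\theta\max\{1/(Nt),\ 6\varphi\log N\},\qquad a=\theta/(Nq).
\]
Then $q\to0$ and $a\le t$. Let $f$ be the density of $F$. Let $g$ equal $N\varphi$ on $[0,1/N]$ and $f$ on $(1/N,1]$. This is a nonincreasing density, bounded by $N\varphi$, at total variation distance at most $\varphi$ from $f$.

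Choose a set $\mathcal C$ of \emph{candidates} by including each index independently with probability $q$. Each candidate receives an independent uniform $p$-value. It becomes a \emph{source} if this $p$-value is at most $t$ and a further independent uniform variable is at most $a/t$. Thus a candidate is a source with probability $a$. Unconditionally, indices are sources independently with probability $\theta/N$.

For $j\notin\mathcal C$, let $\mathcal E_j$ be the event that $B(j)$ contains a source. Conditionally independently, give $P_j$ the density $g$ on $\mathcal E_j$. Off $\mathcal E_j$, give it the complementary density for $c_j=\Pr(\mathcal E_j\mid\mathcal C)$.

We check that this is possible. Call $\mathcal C$ \emph{balanced} if $|\mathcal C\cap B(j)|\le y:=q/(2\theta\varphi)$ for all $j$. In that case $c_j\le ay=1/(2N\varphi)\le1/2$ and $c_jg\le1/2$, so the complementary densities exist. For unbalanced $\mathcal C$, use the uniform density off $\mathcal E_j$ instead. We have $y\ge3\log N$. Also $y\ge2e\,qD$ for large $N$, because $D\varphi\to0$. A binomial variable with mean at most $y/(2e)$ exceeds $y$ with probability at most $2^{-y}$. So $\mathcal C$ is balanced except with probability $N2^{-y}=o(1)$.

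Given a balanced $\mathcal C$, all $p$-values are uniform, and their law is PRDS by Lemma~\ref{lem:prds}. Declare every hypothesis null. The FDR is then the probability of making any rejection. Averaging over $\mathcal C$ gives
\begin{equation}\label{eq:fwer}
\Pr\{\R(P)\ne\emptyset\}\le\alpha+o(1).
\end{equation}

\paragraph{The sources are misled.} Generate the sets of candidates and sources independently of $(X,U)$. Given these sets, the $p$-values are independent, and we couple them to $(X,U)$ as follows.
\begin{itemize}
\item A source $i$ has $P_i=U_i$.
\item The law of a candidate that is not a source is within total variation distance $a$ of uniform, and hence within $a+\pi$ of $F$. Couple it so that $P_j\ne X_j$ with probability at most $a+\pi$.
\item For a non-candidate on $\mathcal E_j$, couple so that $P_j\ne X_j$ with probability at most $\varphi$.
\end{itemize}
Consider the pairs $(i,j)$ such that $i$ is a source, $j\in B(i)\setminus\{i\}$, and either $j$ is a source or $P_j\ne X_j$. Their expected number is at most
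\[
\theta D\big(\theta/N+q(a+\pi)+\varphi\big)=\theta\big(2\theta D/N+Dq\pi+D\varphi\big).
\]
This tends to zero, since~\eqref{eq:pi} gives $Dq\pi\le\theta D\varphi\max\{1/\kappa,6\log N\}$.

So with high probability, every source $i$ sees exactly the inputs that define $Z_i$, and is rejected if $Z_i=1$. The set of sources is independent of $(Z_i)_{i\in[N]}$. By~\eqref{eq:many},
\[
\Pr\{\R(P)\ne\emptyset\}\ge1-(1-\theta/N)^{\eta N}-o(1)\ge1-e^{-\theta\eta}-o(1).
\]
For a sufficiently large fixed $\theta$, this contradicts~\eqref{eq:fwer}. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:grid}}

Let $X_j\sim F$ be independent, and let $f$ be the density of $F$. If the power does not tend to zero, then $\E|\R(X)|\ge2\eta N$ along a subsequence, for some $\eta>0$.

Fix an integer $b$, and split the grid into $b^2$ nearly equal rectangular blocks. For large $n$, each has at most $4N/b^2$ nodes. Call a node \emph{interior} if its view lies in its own block. All but $O(brn)=o(N)$ nodes are interior, and $D=o(N)$. By Lemma~\ref{lem:var}, with high probability $\R(X)$ contains at least $\eta N$ interior nodes.

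Fix $z\ge1$, and put
\[
\kappa=\int(f-z)_+,\qquad\kappa'=\int f\,\one\{f>z\},\qquad g=\frac{\min(f,z)}{1-\kappa},\qquad a=\frac{1-\kappa}{2z}.
\]
Label each hypothesis non-null independently with probability $\kappa$. Independently, switch each block on with probability $a$. Given these choices, draw the $p$-values independently. In a block that is on, nulls have density $g$ and non-nulls have density $(f-z)_+/\kappa$. (If $\kappa=0$, there are no non-nulls.) In a block that is off, all $p$-values have density $(1-ag)/(1-a)$. Given the labels, the nulls are uniform, and Lemma~\ref{lem:prds} shows that the law is PRDS. So the FDR averaged over the labels is at most $\alpha$.

After averaging over the labels, the $p$-values in blocks that are on are independent with density $f$. We may thus take $P_j=X_j$ there, with $X$ independent of the switches. Then $|\R(P)|\ge Y$, where $Y$ counts the interior members of $\R(X)$ in blocks that are on. Given an $X$ with at least $\eta N$ interior rejections, $Y$ has mean at least $a\eta N$ and variance at most $4aN^2/b^2$. Chebyshev's inequality gives
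\[
\Pr\{|\R(P)|\ge a\eta N/2\}\ge1-\frac{16}{a\eta^2b^2}-o(1).
\]

Let $Q$ count the indices $j$ that lie in a block that is on and have $f(P_j)>z$. Then $\E Q=a\kappa'N$. Given $P$ and the switches, every other hypothesis is null with probability $1$ if its block is on, and with probability $1-\kappa$ if its block is off. Therefore
\[
\alpha\ge(1-\kappa)\,\E\left[\frac{(|\R(P)|-Q)_+}{\max(|\R(P)|,1)}\right]\ge(1-\kappa)\left(1-\frac{16}{a\eta^2b^2}-\frac{2\kappa'}{\eta}-o(1)\right).
\]
Let $N\to\infty$, then $b\to\infty$, and finally $z\to\infty$, so that $\kappa\le\kappa'\to0$. We obtain $\alpha\ge1$, a contradiction. \hfill$\square$

\end{document}
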